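# Sharp lower bounds for tracking corners in boundary control of a semi-discrete melting problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which a melting front can be steered towards a shape with a corner is studied for the implicit semi-Lagrangian scheme of Mezzan and Tber. The conductivity is constant, the velocity is constant in space, and the material is initially solid at its melting point. For a corner of solid, the squared $L^2$ error in the solid fraction is at least $c\,(\tau+\log^{-2}(e+\|y\|))$, where $\tau\le1$ is the time step and $y$ is the final temperature. For a corner of liquid, it is bounded below by a positive constant. Both bounds hold for any number of steps and any controls that keep the temperature non-negative. For explicit targets of every angle less than $\pi$, non-negative fluxes on a flat wall attain the first bound up to a constant. The results also hold for edges in higher dimensions.

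## 1. Introduction

In casting and related processes, the shape of the remaining solid is often the quantity to be controlled, while heat can be supplied only through the boundary. Mezzan and Tber [14] treat this problem with an implicit semi-Lagrangian scheme. At each step they choose a non-negative flux that minimizes the distance of the temperature and the solid fraction to a desired state. Their strategy is sub-optimal, so it is natural to ask how much could be gained from a longer prediction horizon, a smaller time step or a cheaper control. We answer this question for desired shapes with a corner.

Numerical optimal control of Stefan fronts is developed in [2, 11]. Local exact controllability to trajectories is known for the one-phase problem in one dimension [1], and a linearized planar problem with surface tension is controlled in [8]. For the linear heat equation, exponential bounds on the cost of approximate controllability go back to [6]. On the geometric side, a melting front is $C^1$ near points where the solid has positive density [3], and its singular set is described in [7]. This theory excludes exact corners, but the scale at which regularity appears depends on the size of the solution. For planar problems of Hele-Shaw type, the inner disc property of [9] excludes corners of liquid outside the convex hull of the sources. We know of no earlier sharp estimate of the cost of approximating a front in the multidimensional Stefan problem, either continuous or discrete in time.

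We take unit conductivity, a spatially constant velocity and a fully solid initial state. The central estimate shows that large temperatures shrink the relevant length scale only logarithmically. It leads to the bound
$$\|\xi^N-\xi_{\rm d}\|^2\ \ge\ c\Big(\tau+\frac1{\log^2(e+\|y^N\|)}\Big)$$
whenever the desired solid has a corner of angle less than $\pi$. An $L^2$ accuracy $\delta$ thus requires a time step $O(\delta^2)$ and a temperature of size at least $e^{c/\delta}$. If the angle exceeds $\pi$, the error stays above a positive constant however much heat is supplied (Theorem 4).

We then construct non-negative open-loop fluxes that attain the first bound when the desired melt is the union of two balls cut by a flat wall (Theorem 6). For these targets, the full-horizon problem of tracking the solid fraction with control weight $\nu$ has a value of exact order $\tau+|\log\nu|^{-2}$ (Proposition 8).

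The proofs use Duvaut's transformation [5] and a blow-up argument in the tradition of [3]. The logarithmic gradient estimate is modelled on those of Hamilton [10] and Souplet and Zhang [15] for the heat equation. Here it must hold up to a free boundary and uniformly in the time step.

## 2. State equation

### Mathematical model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open. The temperature $y$ and the solid fraction $\xi$ satisfy
$$\partial_t(y-\xi)+v(t)\cdot\nabla(y-\xi)=\Delta y,\qquad y\ge0,\quad 0\le\xi\le1,\quad y\,\xi=0,$$
starting from $y=0$ and $\xi=1$. We write $\|\cdot\|$ for the $L^2$ norm, $B_r(z)$ for an open ball, and $B_r=B_r(0)$.

### Time discretization

Let $0<\tau\le1$ and $v^1,\dots,v^N\in\mathbb R^d$. As in [14], the maps $X^n(x)=x-\tau v^n$ are assumed to send $\Omega$ into itself. This allows any $\Omega$ in the absence of convection, and a half-space or a semi-infinite channel with flow towards its end. Put $\overline\phi^{\,n-1}=\phi^{n-1}\circ X^n$.

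A *trajectory* is a sequence $(y^n,\xi^n)_{n=0}^N$ in $H^1_{\rm loc}(\Omega)\times L^\infty(\Omega)$ with $y^0=0$, $\xi^0=1$ and
$$y^n-\tau\Delta y^n=\xi^n+\overline y^{\,n-1}-\overline\xi^{\,n-1},\qquad y^n\ge0,\quad0\le\xi^n\le1,\quad y^n\xi^n=0\quad\text{in }\Omega.\tag{2.1}$$
No boundary condition is included in this definition.

The trajectory is *controlled* by $u=(u^n)\subset L^2(\Gamma_C)$ if $y^n\in H^1(\Omega)$, $1-\xi^n\in L^2(\Omega)$, and the boundary conditions of [14] hold weakly:
$$\partial_{\mathbf n}y^n=u^n\ge0\ \text{ on }\Gamma_C,\qquad \partial_{\mathbf n}y^n=0\ \text{ on }\Gamma_N,\qquad y^n=0\ \text{ on }\Gamma_D.$$
Whenever we use this notion, $\Omega$ is Lipschitz, these three sets partition its boundary, and the trace map $H^1(\Omega)\to L^2(\Gamma_C)$ is bounded. We set $\|u\|_\tau^2=\tau\sum_n\|u^n\|^2_{L^2(\Gamma_C)}$.

### Integrated formulation

Let $c^n=\tau\sum_{n<k\le N}v^k$. For $x\in\Omega$ set $\theta^n(x)=y^n(x-c^n)$ and $\chi^n(x)=1-\xi^n(x-c^n)$. Then
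$$\theta^n+\chi^n-\tau\Delta\theta^n=\theta^{n-1}+\chi^{n-1}\quad\text{in }\Omega.\tag{2.2}$$
By induction, $\theta^n\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$.

On $\{\theta^{n-1}>0\}$ we have $\theta^n-\tau\Delta\theta^n\ge\theta^{n-1}$, so $\theta^n>0$ there by the strong maximum principle. Almost everywhere on $\{\theta^n=0\}$, equation (2.2) then gives $\chi^n=\chi^{n-1}$. Hence $\chi^n=1_{\{\theta^n>0\}}$, again by induction.

Write $D\phi^n=(\phi^n-\phi^{n-1})/\tau$ and $w^n=\tau\sum_{k\le n}\theta^k$. Summing (2.2) yields
$$0=w^0\le w^1\le\dots\le w^N,\qquad \Delta w^n=\theta^n+\chi^n,\qquad\theta^n=Dw^n,\qquad\chi^n=1_{\{w^n>0\}},\tag{2.3}$$
with $\theta^0=0$. A sequence in $\bigcap_{p<\infty}W^{2,p}_{\rm loc}$ satisfying (2.3), for any step $\tau>0$, is called a *melting sequence*. Its *solid set* is $I=\{w^N=0\}$. For a trajectory, $\theta^N=y^N$ and $\xi^N=1_I$.

The rescaling $r^{-2}w^n(z+r\,\cdot)$ of a melting sequence is a melting sequence with step $\tau/r^2$. The following estimates are independent of the step and of $N$. They are proved in Appendix A.

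**Theorem 1.** *Let $(w^n)$ be a melting sequence in a neighbourhood of $\overline B_2$, with $w^N\le M$ in $B_2$.*

*(i) In $B_1\cap\{w^n>0\}$,*
$$|\nabla\sqrt{w^n}|\le C(d)\big(1+\log(e+M)\sqrt{w^n}\big).$$

*(ii) The function $\Theta=\max_{n\le N}\theta^n$ is subharmonic, vanishes on $I$, and satisfies $\Theta\le C(d,M)$ in $B_{1/2}$.*

## 3. Lower bounds for the control problem

A *wedge of angle* $\omega\in(0,2\pi)$ is a rotated copy $S$ of $\Sigma\times\mathbb R^{d-2}$, where $\Sigma$ is a closed planar sector with vertex $0$ and opening $\omega$. Its *spine* is the corresponding copy of $\{0\}\times\mathbb R^{d-2}$.

A desired solid fraction $\xi_{\rm d}\in L^2_{\rm loc}(\Omega)$ has an *edge of angle $\omega$* at $x_0\in\Omega$ if, near $x_0$,
$$\xi_{\rm d}=1_S\circ F,\qquad F\in C^1,\quad F(x_0)=0,\quad F'(x_0)=\mathrm{Id}.\tag{3.1}$$
For $d=2$ this is a corner between two $C^1$ arcs, with the angle measured in the solid.

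Two lemmas prepare the main theorem. Both concern the scale-invariant quantity
$$\mathcal E(z,r)=r^{-d}\,\big|\big(I\,\triangle\,(z+S)\big)\cap B_r(z)\big|.$$

**Lemma 2.** *Let $\omega\ne\pi$ and $M>0$. There is $\eta=\eta(d,\omega,M)>0$ such that $\mathcal E(0,1)\ge\eta$ for every melting sequence in a neighbourhood of $\overline B_2$ with $w^N\le M$ in $B_2$.*

*Proof.* Suppose that $\mathcal E(0,1)\to0$ along a family of such sequences, with arbitrary steps and lengths. By Theorem 1(ii), $\Delta w^N$ is uniformly bounded in $B_{1/2}$. Along a subsequence, $w^N\to w$ in $C^1_{\rm loc}(B_{1/2})$, while $\theta^N$ and $\Theta$ converge weakly-$*$ in $L^\infty(B_{1/2})$ to functions $\theta$ and $\Theta_*$. In the limit,
$$w\ge0,\qquad\Delta w=\theta+1_{S^c},\qquad0\le\theta\le\Theta_*,\qquad w=\Theta_*=0\ \text{ a.e. on }S,$$
and $\Theta_*$ is subharmonic.

For $x\in B_r$, the set $S$ fills at least the fraction $2^{-d}\omega/(2\pi)$ of $B_{2r}(x)$. For $r<1/6$ the mean value inequality therefore gives
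$$\|\Theta_*\|_{L^\infty(B_r)}\le\Big(1-\frac{2^{-d}\omega}{2\pi}\Big)\|\Theta_*\|_{L^\infty(B_{3r})}.$$
Thus $\|\theta\|_{L^\infty(B_r)}\to0$ as $r\to0$.

The functions $r^{-2}w(r\,\cdot)$ are non-negative, vanish at $0$ and have uniformly bounded Laplacians. By Harnack's inequality they are locally bounded. Along a sequence $r\to0$ they converge to a function $w_0\in C^1(\mathbb R^d)$ with $\Delta w_0=1_{S^c}$ and $w_0=0$ on $S$.

Let $\mathbf n_1,\mathbf n_2$ be the outer unit normals of the two faces of $S$. In a small ball centred at an interior point of the $i$-th face, $w_0-\frac12((x\cdot\mathbf n_i)^+)^2$ is harmonic. It vanishes on half of that ball, hence on all of it. Since $w_0$ is analytic in the connected open set $S^c$, we obtain
$$w_0=\tfrac12(x\cdot\mathbf n_1)^2=\tfrac12(x\cdot\mathbf n_2)^2\quad\text{in }S^c.$$
This forces $\mathbf n_1=\pm\mathbf n_2$, that is $\omega=\pi$, a contradiction. ∎

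For $\omega>\pi$ no bound on $w^N$ is needed.

**Lemma 3.** *Let $\omega>\pi$. There is $\eta=\eta(d,\omega)>0$ such that $\mathcal E(0,1)\ge\eta$ for every melting sequence in a neighbourhood of $\overline B_1$.*

*Proof.* The wedge $S$ lies in no half-space. Its interior therefore meets $B_{1/2}\cap B_1(a)$ for every unit vector $a$. By compactness of the sphere, there are $r_0\in(0,1/4)$ and $\delta>0$ with
$$|S\cap B_{1/2}\cap B_{1-2r_0}(a)|\ge2\delta\qquad\text{for all }|a|=1.$$
We may assume $\mathcal E(0,1)<\delta$. The same inequality then holds with $I$ in place of $S$ and $\delta$ in place of $2\delta$.

Let $P$ be the caloric Poisson kernel of $B_1$. For $x\in B_{2r_0}$ we have $|x-a|\ge1-2r_0$, so (B.1) in Appendix B gives
$$P(t,x,a)\le\frac C\delta\int_{I\cap B_{1/2}}P(t,x',a)\,dx'\qquad(t>0,\ |a|=1).\tag{3.2}$$

Let $W^0=0$, and let $W^n$ solve $DW^n=\Delta W^n$ in $B_1$ with $W^n=w^n$ on $\partial B_1$. Since $(D-\Delta)(W^n-w^n)=\chi^n$, the maximum principle and induction give
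$$0\le W^n-w^n\le\frac{1-|x|^2}{2d}.$$
In particular $W^N\le1$ on $I$. By (B.2), $W^N(x)$ is the integral of $P(t,x,a)$ against a non-negative measure in $(t,a)$. Integrating (3.2) against this measure, we find
$$w^N(x)\le W^N(x)\le\frac C\delta\int_{I\cap B_{1/2}}W^N\le C(d,\omega)\qquad(x\in B_{2r_0}).$$
Lemma 2, rescaled, now bounds $\mathcal E(0,r_0)$ from below, and $\mathcal E(0,1)\ge r_0^d\,\mathcal E(0,r_0)$. ∎

**Theorem 4.** *Let $\xi_{\rm d}$ have an edge of angle $\omega\ne\pi$ at $x_0$, and let $B\subset\Omega$ be a ball centred at $x_0$. There is $c>0$, depending only on $\xi_{\rm d}$ and $B$, such that every trajectory satisfies*
$$\|\xi^N-\xi_{\rm d}\|^2_{L^2(B)}\ \ge\ \begin{cases}c\,\Big(\tau+\log^{-2}\big(e+\|y^N\|_{L^1(B)}\big)\Big)&\text{if }\omega<\pi,\\[1mm] c&\text{if }\omega>\pi.\end{cases}$$

*Proof.* Take $x_0=0$. Fix $R\in(0,1]$ such that $\overline B_{4R}\subset B$, (3.1) holds in $B_{4R}$, and $F$ is a diffeomorphism there. In this ball $\xi^N$ and $\xi_{\rm d}$ take only the values $0$ and $1$, so it suffices to estimate
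$$\varepsilon=\int_{B_{4R}}|\xi^N-\xi_{\rm d}|.$$

Let $E$ be the preimage of the spine under $F$. It is a $C^1$ manifold of dimension $d-2$ through $0$. We have $F(z+rx)=F(z)+r(x+o(1))$, uniformly for $|x|\le1$, as $z,r\to0$. Moreover $S$ is invariant under dilations and under translations along its spine. Hence for each $\eta>0$ there is $\varrho\in(0,R/5)$, independent of the trajectory, such that
$$\int_{B_r(z)}|\xi^N-\xi_{\rm d}|\ge\Big(\mathcal E(z,r)-\frac\eta2\Big)r^d\qquad(z\in E\cap B_\varrho,\ 0<r\le\varrho).\tag{3.3}$$
If $\omega>\pi$, the claim follows from Lemma 3 and (3.3) with $z=0$ and $r=\varrho$.

Now let $\omega<\pi$, and put
$$Q=\|y^N\|_{L^1(B)},\qquad\Lambda=\log(e+Q),\qquad\ell=\max(\sqrt\tau,1/\Lambda)\le1.$$
We must show that $\varepsilon\ge c\ell^2$.

*Step 1: a gradient bound.* Let $2\delta=\int_{B_R}\xi_{\rm d}>0$. We may assume $\varepsilon<\delta$, so that $|I\cap B_R|\ge\delta$. In $B_{3R}$ write $w^N=H-g$, where $H\ge0$ is harmonic and $g\ge0$ is the Green potential of $y^N+\chi^N$. Then $\|g\|_{L^1}\le C(1+Q)$. Since $H=g$ on $I$, we get $\inf_{B_R}H\le C(1+Q)/\delta$.

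Harnack's inequality gives $w^N\le H\le C(1+Q)$ in $B_{2R}$. By Theorem 1(i),
$$|\nabla\sqrt{w^N}|\le C\big(1+\Lambda\sqrt{w^N}\big)\quad\text{in }B_R\setminus I.\tag{3.4}$$

*Step 2: quadratic growth below the scale $\ell$.* There is a constant $M$, independent of the trajectory, such that
$$w^N\le Mr^2\ \text{ in }B_{2r}(z)\qquad\text{if }r\le\ell,\quad B_{4r}(z)\subset B_R,\quad B_r(z)\cap I\ne\emptyset.\tag{3.5}$$
Indeed, if $r\le1/\Lambda$, integrate (3.4) along segments issuing from a point of $B_r(z)\cap I$. This gives $1+\Lambda\sqrt{w^N}\le e^{3C\Lambda r}$ in $B_{2r}(z)$, and (3.5) follows.

If $r\le\sqrt\tau$, then $0\le\Delta w^N\le1+w^N/\tau\le r^{-2}(r^2+w^N)$. The positive function $r^2+w^N$ thus solves $\Delta\phi=q\phi$ with $0\le q\le r^{-2}$. Its infimum over $B_{2r}(z)$ is $r^2$, and Harnack's inequality gives (3.5).

*Step 3: summation along the edge.* Let $\eta$ be given by Lemma 2 for this $M$, decreased so that $\eta\le|S\cap B_1|$. Choose $\varrho$ as in (3.3) and set $r=\varrho\ell$. Then $\mathcal E(z,r)\ge\eta$ for every $z\in E\cap B_\varrho$. This is immediate if $B_r(z)$ misses $I$, and otherwise follows from (3.5) and Lemma 2.

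There are at least $c\,r^{2-d}$ disjoint balls $B_r(z)$ with centres in $E\cap B_\varrho$. Summing (3.3) over them gives $\varepsilon\ge c\,\eta r^2/2$, as required. ∎

At step $N$, the method of [14] minimizes
$$J=\tfrac12\|y^N-y_{\rm d}\|^2_{H^1(\Omega)}+\tfrac12\|\xi^N-\xi_{\rm d}\|^2+\tfrac\nu2\|u^N\|^2_{L^2(\Gamma_C)}.$$
The next bound applies to that method and to every other way of choosing the controls.

**Corollary 5.** *Let $\xi_{\rm d}$ be as in Theorem 4. Every controlled trajectory satisfies $J\ge c\,(\tau+\log^{-2}(e+\|y_{\rm d}\|))$ if $\omega<\pi$, and $J\ge c$ if $\omega>\pi$. The constant $c>0$ is independent of $y_{\rm d}\in H^1(\Omega)$, $\nu\ge0$, $\tau$ and $N$.*

*Proof.* Either $J\ge\frac12$, or $\|y^N\|\le1+\|y_{\rm d}\|$ and Theorem 4 applies. ∎

## 4. Sharpness of the lower bound

Assume that $|v^n|\le V$ and that the control boundary contains a flat piece:
$$\Omega\cap B_4=\{x_1>0\}\cap B_4,\qquad\partial\Omega\cap B_4\subset\Gamma_C.$$
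Given $\omega\in(0,\pi)$, set
$$h=\tfrac12\sin\tfrac\omega2,\qquad b=\cos\tfrac\omega2,\qquad a_\pm=-he_1\pm be_2,\qquad \xi_{\rm d}=1-1_{B_1(a_+)\cup B_1(a_-)}.$$
The two spheres meet transversally at $x_0=he_1$. There $\xi_{\rm d}$ has an edge of angle $\omega$, with $S=\{|x_2|\cos\frac\omega2\le x_1\sin\frac\omega2\}$.

**Theorem 6.** *In this setting there are $C,\ell_0>0$, depending only on $d,\omega,V$, with the following property. If $\sqrt{2\tau}\le\ell\le\min(\ell_0,N\tau)$, then some controlled trajectory satisfies*
$$\|\xi^N-\xi_{\rm d}\|^2\le C\ell^2,\qquad\|y^N\|+\|u\|_\tau\le e^{C/\ell}.$$

For a fixed horizon $N\tau$, small $\tau$ and a large budget $Q$, the choice $\ell=\max(\sqrt{2\tau},C/\log Q)$ matches Theorem 4 in both parameters.

We will place two heat sources behind the wall and take as control the flux that they send through it. The state $(0,1)$ persists under zero control, so we may assume $N=\lceil\ell/\tau\rceil$. Taking $\ell_0\le1$, we then have $\ell\le N\tau\le2\ell$.

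### An auxiliary problem in the whole space

Set $\sigma^0=0$ and $\sigma^n=(1-\tau/\ell^2)^{N-n}$ for $1\le n\le N$. Since $\tau/\ell^2\le\frac12$,
$$D\sigma^n\ge\ell^{-2}\sigma^n,\qquad e^{-4/\ell}\le\sigma^n\le1\qquad(1\le n\le N).\tag{4.1}$$
For a bounded, compactly supported $f\ge0$, start from $\theta^0=\chi^0=0$ and solve in $\mathbb R^d$
$$\theta^n+\chi^n-\tau\Delta\theta^n=g^n:=\theta^{n-1}+\chi^{n-1}+(\sigma^n-\sigma^{n-1})f,\tag{4.2}$$
with $\theta^n\ge0$, $\chi^n\le1$ and $\theta^n(1-\chi^n)=0$.

Each step is an obstacle problem with bounded data. On a large ball with zero boundary values it has a unique solution, which lies in $W^{2,p}$ for all $p<\infty$ [12, Chapters II and IV]. Comparison with the barriers $\frac12((K\pm x_i)^+)^2$, for large $K$, bounds its support independently of the ball. Thus (4.2) has a unique compactly supported solution.

Almost everywhere on $\{\theta^n=0\}$ we have $\chi^n=g^n$. In particular $\chi^n\ge\chi^{n-1}\ge0$. The sums $w^n[f]=\tau\sum_{k\le n}\theta^k$ therefore satisfy
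$$(D-\Delta)w^n=\sigma^nf-\chi^n,\qquad\chi^n=1\ \text{ on }\{w^n>0\},\qquad\chi^n=\sigma^nf\ \text{ a.e. on }\{w^n=0\}.\tag{4.3}$$
We need three standard properties.

*Comparison.* Call a non-negative sequence $(z^n)\subset H^1(\mathbb R^d)$ a supersolution for $f$ if $(D-\Delta)z^n\ge\sigma^nf-1$. Testing with $(w^n-z^n)^+$ shows inductively that $w^n[f]\le z^n$. In particular $w^n[f]$ is nondecreasing in $f$.

*Reflection.* Let $\iota$ be the reflection in the boundary of a half-space $\Pi$. If $f\ge f\circ\iota$ in $\Pi$, then $\theta^n$ and $\chi^n$ have the same property. Indeed, by induction $g^n$ has it. Testing the difference of (4.2) and its reflection with $(\theta^n\circ\iota-\theta^n)^+1_\Pi$ gives it for $\theta^n$. It follows for $\chi^n$, which equals $1$ where $\theta^n>0$ and $g^n$ elsewhere.

*Energy.* Testing (4.2) with $\theta^n$ gives
$$\|\theta^n\|^2+\tau\|\nabla\theta^n\|^2\le\big(\|\theta^{n-1}\|+(\sigma^n-\sigma^{n-1})\|f\|\big)\|\theta^n\|.$$
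Induction and summation yield
$$\|\theta^n\|\le\|f\|,\qquad\tau\sum_n\|\nabla\theta^n\|^2\le\|f\|^2.\tag{4.4}$$

### A single source

Let $\psi=1_{B_{h/2}}$ and $m>0$. By reflection, $w^n[m\psi]$ is radial and radially nonincreasing. Let $R(m)$ be the least $R\ge h/2$ such that $w^N[m\psi]$ vanishes outside $B_R$. For $s\ge0$, let $\mu_s$ be the uniform probability measure on $\{|x|=s\}$, and put
$$\alpha(s)=\Big(\int\cosh(x_1/\ell)\,d\mu_s\Big)^{-1}\le\operatorname{sech}\frac{s}{\ell\sqrt d}.\tag{4.5}$$
The inequality is Jensen's, applied to the convex function $t\mapsto\cosh\sqrt t$.

**Lemma 7.** *(i) For each $s\ge0$ there are continuous non-negative functions $z^n_s\in H^1(\mathbb R^d)$, vanishing for $|x|\ge R(m)+s$, such that*
$$(D-\Delta)z^n_s\ge\sigma^nm\psi-\alpha(s).$$

*(ii) There is $m\le e^{C/\ell}$ with $\{w^N[m\psi]>0\}=B_1$.*

*Proof.* (i) Write $f=m\psi$. For $s=0$ take $z_0^n=w^n[f]$. For $s>0$, let $G_s\ge0$ be the Dirichlet Green function of $\ell^{-2}-\Delta$ in $B_s$ with pole $0$, extended by zero. By symmetry, $(\ell^{-2}-\Delta)G_s-\delta_0$ is a multiple of $\mu_s$. Testing with $\cosh(x_1/\ell)$ identifies the multiple:
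$$(\ell^{-2}-\Delta)G_s=\delta_0-\alpha(s)\mu_s.$$
Define
$$z^n_s=\alpha(s)\,\mu_s*w^n[f]+\sigma^n\,G_s*f.$$
These functions have the stated regularity and support. By (4.1) and (4.3),
$$(D-\Delta)z^n_s\ge\alpha(s)(\sigma^n\mu_s*f-1)+\sigma^n\big(f-\alpha(s)\mu_s*f\big)=\sigma^nf-\alpha(s).$$

(ii) By (i), $z_s/\alpha(s)$ is a supersolution for $m\psi/\alpha(s)$. Hence
$$R(m)\le R\big(m/\alpha(s)\big)\le R(m)+s.$$
Since $\alpha(s)<1$ for $s>0$, the nondecreasing function $R$ is continuous. For $m\le1$, zero is a supersolution, so $R(m)=h/2<1$.

On the other hand, (4.3) gives
$$w^N=\tau\sum_{k=0}^{N-1}(1-\tau\Delta)^{-k-1}\big(\sigma^{N-k}m\psi-\chi^{N-k}\big).$$
We insert (B.3). By Markov's inequality, the Poisson weights there satisfy $\sum_{k<N}\beta_k(t)\ge1-t/(N\tau)\ge\frac12$ for $t\le\ell/2$. Thus, for $|x|=1$,
$$w^N(x)\ge\frac m2e^{-4/\ell}\int_{\ell/4}^{\ell/2}(e^{t\Delta}\psi)(x)\,dt-2\ell\ge m\,e^{-C'/\ell}-2.$$
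Therefore $R(e^{C/\ell})>1$ for large $C$, and $R(m)=1$ for some smaller $m$. ∎

### Two sources

*Proof of Theorem 6.* Take $m$ from Lemma 7(ii), and solve (4.2) with
$$f=m\psi(\cdot-a_+)+m\psi(\cdot-a_-).$$
By comparison, $\{w^N>0\}$ contains $U=B_1(a_+)\cup B_1(a_-)$.

Let $x\notin U$, and put $s_\pm=|x-a_\pm|-1$. If $\alpha(s_+)+\alpha(s_-)\le1$, then $z_{s_+}(\cdot-a_+)+z_{s_-}(\cdot-a_-)$ is a supersolution for $f$ that vanishes at $x$. By (4.5), $w^N(x)>0$ is therefore possible only if $t_\pm=s_\pm/(\ell\sqrt d)$ satisfy
$$\operatorname{sech}t_++\operatorname{sech}t_->1,\qquad t_\pm\ge0.\tag{4.6}$$
This planar region has finite area. Indeed, if $t_-\le t_+$, then $t_-<2$ and $c\,t_-^2\le1-\operatorname{sech}t_-<2e^{-t_+}$. The bound $\min t_\pm<2$ also shows that $\{w^N>0\}\subset B_3$ when $\ell_0$ is small.

Let $\rho$ be the distance from $x$ to the line through $a_\pm$, and let $\vartheta\in\mathbb S^{d-2}$ be the direction around that line. Then
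$$dx=\frac{(1+s_+)(1+s_-)\rho^{d-3}}{2b}\,ds_+\,ds_-\,d\vartheta.$$
The density is bounded on $B_3\cap\{x_1>0\}$, where $\rho\ge h$. Hence (4.6) gives
$$\big|\big(\{w^N>0\}\setminus U\big)\cap\{x_1>0\}\big|\le C\ell^2.\tag{4.7}$$

For $\epsilon\in(0,\ell^2)$ and $x\in\Omega$, define
$$y^n(x)=\theta^n(x+c^n+\epsilon e_1),\qquad\xi^n(x)=1-\chi^n(x+c^n+\epsilon e_1).$$
Choose $\ell_0$ so small that $|c^n|+\epsilon\le2V\ell+\ell^2<h/2$. The shifted sources then lie outside $\Omega$, and $y^n$ and $1-\xi^n$ vanish outside a compact subset of $B_4$. So (2.1) holds, together with homogeneous boundary conditions outside $B_4$.

Reflection in the planes $\{x_1=\text{const}\ge-h\}$ shows that $\partial_1\theta^n\le0$ for $x_1\ge-h$. The flux $u^n=-\partial_1y^n$ on the flat wall is therefore non-negative, and the trajectory is controlled.

By Fubini's theorem and (4.4), $\int_0^{\ell^2}\|u\|_\tau^2\,d\epsilon\le\|f\|^2$. We can thus choose $\epsilon$ with $\|u\|_\tau\le\|f\|/\ell$. Also $\|y^N\|\le\|f\|\le Cm$, which proves the second estimate of the theorem. Finally, shifting $U$ by $\epsilon e_1$ changes it by a set of measure $O(\ell^2)$, so (4.7) gives the first estimate. ∎

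### Value of the full-horizon problem

**Proposition 8.** *In the setting of Theorem 6, fix the horizon $N\tau=T$. Uniformly for $0<\tau\le1$ and $0<\nu\le\frac12$,*
$$\inf\Big\{\tfrac12\|\xi^N-\xi_{\rm d}\|^2+\tfrac\nu2\|u\|_\tau^2\Big\}\ \asymp\ \tau+\frac1{|\log\nu|^2},$$
*where the infimum is over all controlled trajectories.*

*Proof.* Test (2.1) with $y^n$. We have $(\xi^n-\overline\xi^{\,n-1})y^n\le0$ and $\|\overline y^{\,n-1}\|\le\|y^{n-1}\|$. With the trace inequality this gives
$$(1-\tau/2)\|y^n\|^2\le\|y^{n-1}\|^2+C\tau\|u^n\|^2_{L^2(\Gamma_C)}.$$
Hence $\|y^N\|\le C_T\|u\|_\tau$. If $\|u\|_\tau\le1/\nu$, the lower bound follows from Theorem 4. Otherwise the cost is at least $1$.

For the upper bound, let $C$ be the constant of Theorem 6 and take $\ell=\max(\sqrt{2\tau},4C/|\log\nu|)$. If $\ell\le\min(\ell_0,T)$, that theorem gives a cost of at most $C\ell^2+\sqrt\nu$. Otherwise $\tau+|\log\nu|^{-2}$ is bounded below, and $u=0$ suffices. ∎

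**Remark 9.** The assumption $\omega\ne\pi$ cannot be dropped. With one source, $\epsilon=0$ and $\ell$ fixed, the construction produces a spherical front exactly, with $\|y^N\|$ bounded as $\tau\to0$.

**Remark 10.** The obstruction persists as $\tau\to0$. If $\xi_{\rm d}$ is an indicator function on $B$, both $\|\xi-\xi_{\rm d}\|_{L^1(B)}$ and $\|y\|_{L^1(B)}$ are affine on $\{0\le\xi\le1,\ y\ge0\}$. Every weak $L^1(B)$ limit of final states therefore satisfies Theorem 4, with $\tau=0$ and the $L^1$ error on the left.

**Remark 11.** Variable conductivities and non-uniform flows are not covered, since the proof relies on (2.3). The controls of Theorem 6 are planned in advance, and we do not claim that the instantaneous controls of [14] attain the bound.

## Appendix A: proof of Theorem 1

By (2.3) and Schauder estimates, $w^n$ is $C^3$ in $\{w^n>0\}$, where
$$(D-\Delta)w^n=-1,\qquad(D-\Delta)\nabla w^n=0.\tag{A.1}$$
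On $\{w^n=0\}$ we have $\nabla w^n=0$. Since $\chi^n\ge\chi^{n-1}$, we also have
$$\Delta\theta^n\ge D\theta^n\quad\text{a.e.}\tag{A.2}$$

**Proof of (i).** We may assume $M>0$. Let $\phi(x)=K/(4-|x|^2)$ with $K=d+12$. In $B_2$,
$$2|\nabla\phi|+\frac{|\Delta\phi|}{\phi}\le\frac{8K+8d+32}{(4-|x|^2)^2}\le\phi^2.\tag{A.3}$$
For $0<s\le M$ put
$$L=\log(eM/s)\ge1,\qquad\Psi(x,s)=\phi(x)\,sL+2\sqrt s,$$
and let $\Psi(x,0)=0$. This function is concave in $s$, so $\Psi_s\le\Psi/s$. We claim that
$$|\nabla w^n|\le\Psi(x,w^n)\quad\text{in }B_2.\tag{A.4}$$

Otherwise, for some unit vector $\mathbf e$, the function $Z^n=\partial_{\mathbf e}w^n-\Psi(x,w^n)$ has a positive supremum over $n\le N$ and $x\in B_2$. At a boundary point where $w^n>0$, it tends to $-\infty$. At a boundary point where $w^n=0$, its upper limit is at most $0$. The supremum is thus attained at some $n\ge1$ and $x\in B_2$ with $s=w^n(x)>0$. At this point
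$$(D-\Delta)Z^n\ge0,\qquad g:=|\nabla w^n|>\phi sL+2\sqrt s.$$

Concavity gives $D[\Psi(x,w^n)]\ge\Psi_s(x,w^n)\,Dw^n$. Together with (A.1) and the chain rule, this yields
$$\Big(\frac\phi s+\frac1{2s^{3/2}}\Big)g^2=-\Psi_{ss}\,g^2\le\Psi_s+2|\nabla\phi|\,Lg+|\Delta\phi|\,sL.$$
The lower bound on $g$ gives
$$\frac{g^2}{2s^{3/2}}\ge\frac gs\ge\Psi_s,\qquad\frac{\phi g^2}s>\phi^2Lg,\qquad sL\le\frac{Lg}\phi.$$
Combining these inequalities, we get $\phi^2<2|\nabla\phi|+|\Delta\phi|/\phi$, contrary to (A.3). This proves (A.4).

Statement (i) follows on dividing by $2\sqrt{w^n}$, because $\phi\le K/3$ in $B_1$ and $\sqrt s\log(1/s)\le1$.

**Proof of (ii).** Let $\Theta^n=\max_{k\le n}\theta^k$, and suppose that $\Theta^{n-1}$ is subharmonic. On the open set $\{\theta^n>\Theta^{n-1}\}$, the function $\Theta^n=\theta^n$ is subharmonic by (A.2). At any other point, $\Theta^n$ is touched from below by $\Theta^{n-1}$, so it satisfies the mean value inequality there too. By induction $\Theta$ is subharmonic. It vanishes on $I$ because $0\le\tau\theta^n\le w^N$.

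By (A.4), $|\nabla w^n|^2\le A$ in $B_1$, with $A=A(d,M)$. The function $\zeta(x)=d(4d+24)(1-|x|^2)^{-2}$ satisfies $\Delta\zeta\le\zeta^2/d$. Set
$$Z^n=\theta^n+|\nabla w^n|^2-\zeta.$$
Suppose that its maximum over $n\le N$ and $x\in B_1$ exceeds $A$. At a maximum point we have $n\ge1$, $DZ^n\ge0$ and $\theta^n>\zeta$. In particular $w^n>0$ nearby, and there (A.1) gives
$$\Delta|\nabla w^n|^2=2|\nabla^2w^n|^2+2\nabla w^n\cdot D\nabla w^n\ge\tfrac2d(\theta^n)^2+D|\nabla w^n|^2.$$
Adding (A.2), we obtain
$$\Delta Z^n\ge DZ^n+\tfrac2d(\theta^n)^2-\tfrac1d\zeta^2$$
almost everywhere near that point. The right-hand side is continuous and is positive at the maximum point. This contradicts the maximum principle. Hence $\theta^n\le A+\zeta$ in $B_1$, which proves (ii). ∎

## Appendix B: heat kernel estimates

Let $p(t,x,x')$ be the Dirichlet kernel of $\partial_t-\Delta$ in $B_1$, let $\lambda_1$ be the first Dirichlet eigenvalue, and write $\delta_x=1-|x|$. We use the following known bounds, whose constants depend only on $d$.

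**Theorem** ([13] for $t\le1$; [4, Chapter 4] for $t\ge1$). *For $0<t\le1$,*
$$p\asymp\Big[\Big(1\wedge\frac{\delta_x\delta_{x'}}t\Big)+\Big(1\wedge\frac{\delta_x|x-x'|^2}t\Big)\Big(1\wedge\frac{\delta_{x'}|x-x'|^2}t\Big)\Big]\,t^{-d/2}e^{-|x-x'|^2/4t}.$$
*For $t\ge1$, $p\asymp\delta_x\delta_{x'}e^{-\lambda_1t}$.*

The Poisson kernel is $P(t,x,a)=\lim_{r\uparrow1}p(t,x,ra)/(1-r)$, $|a|=1$. For $|x|\le\frac12$ it is therefore comparable to $t^{-1-d/2}e^{-|x-a|^2/4t}$ when $t\le1$, and to $e^{-\lambda_1t}$ when $t\ge1$. Consequently, for all $t>0$,
$$P(t,x,a)\le C\,P(t,x',a)\qquad\text{if }x,x'\in B_{1/2}\text{ and }|x'-a|\le|x-a|.\tag{B.1}$$

Let $\beta_k(t)=e^{-t/\tau}(t/\tau)^k/k!$ for $k\ge0$, and $\beta_{-1}=0$. Then $\tau\beta_k'=\beta_{k-1}-\beta_k$, $\beta_0(0)=1$, and $\beta_k(0)=0$ for $k\ge1$. An integration by parts in $t$ shows that the solution of $DW^n=\Delta W^n$ in $B_1$, with $W^0=0$ and continuous boundary values, is
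$$W^N(x)=\sum_{n=1}^N\int_0^\infty\!\!\int_{\partial B_1}P(t,x,a)\,\beta_{N-n}(t)\,W^n(a)\,da\,dt.\tag{B.2}$$
In the whole space, the resolvent formula reads
$$\tau(1-\tau\Delta)^{-k-1}=\int_0^\infty\beta_k(t)\,e^{t\Delta}\,dt.\tag{B.3}$$
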